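# On the Optimal Convergence Rate of Sufficient Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient graphical model of Li and Kim (2024) decides each edge by estimating a conditional covariance operator after nonlinear sufficient dimension reduction. Its established convergence rate is $n^{-1/4}$, and recent rates for the dimension reduction step approach $n^{-1/3}$. We show that, for smooth kernels such as the Gaussian, the optimal rate is $n^{-1/2}$. It is attained without sample splitting by a modified estimator, which needs neither the squared range condition nor the bounded second-level regression operators of the earlier theory. The bound has exponential tails and gives exact graph recovery at signal strength $\sqrt{\log p/n}$, with a matching lower bound. After retuning, the original estimator attains $n^{-1/3}$ for general transparent kernels and $n^{-1/2}$ for Gaussian kernels. At a non-edge, estimating the sufficient predictor does not change the limit distribution.

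## 1. Introduction

In this paper we determine how accurately a sufficient graphical model can be estimated.

Let $X=(X^1,\ldots,X^p)$ be a random vector, and let $X^{-(i,j)}$ collect its components other than $X^i$ and $X^j$. The edge set $\mathcal E$ of its graph is specified by
$$(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}.$$
Li and Kim (2024) estimate $\mathcal E$ in two steps. Generalized sliced inverse regression (GSIR; Lee, Li and Chiaromonte, 2013) first reduces $X^{-(i,j)}$ to a short vector $U$. The conjoined conditional covariance operator of Fukumizu et al. (2008) then measures the dependence of $X^i$ and $X^j$ given $U$. Their main theorem (Section 5.3, conditions (a)–(f)) bounds the Hilbert–Schmidt error of the estimated operator by
$$O_P(\eta^{-3/2}\epsilon^{-1}n^{-1}+\eta^{-1}n^{-1/2}+\eta+\epsilon),$$
where $\eta,\epsilon$ are the ridge parameters of GSIR. The best tuning gives $n^{-1/4}$.

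Both steps have since been studied further. Choi, Tang and Li (2026a) obtained rates approaching $n^{-1/3}$ for two variants of GSIR under polynomial eigenvalue decay, and applied them to dose-response estimation in Choi, Tang and Li (2026b). Tang and Li (2026) derived the null distribution of the estimated conjoined operator when the conditioning variable is observed. Kim and Li (2026) extended the graphical model to functional data. We know of no root-$n$ result for the operator with an estimated sufficient predictor.

We show that the error of GSIR need not be inherited by the second step. Our main result, Theorem 5, replaces the bound above by $C(\eta+\epsilon)$ for $\eta,\epsilon$ down to order $n^{-1/2}$, and Theorem 9 shows that this rate is optimal. The estimator uses a modified second step. It dispenses with the squared range condition in (b) and with conditions (e) and (f). For Gaussian kernels it also allows tied eigenvalues. In exchange, we require bounded, dense first-level kernels, as do Choi, Tang and Li (2026a), and one more derivative of the second-level features. Gaussian kernels meet these requirements. Theorem 7 treats the original estimator, including the case without the extra derivative.

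Several ingredients are borrowed. Expansion (1) below is of the type introduced by Lancaster (1958). That undersmoothed plug-in estimators can be root-$n$ consistent is classical (Goldstein and Messer, 1992; Newey, 1994); for generated covariates see Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016). Our bias correction follows the one-step principle, developed for Hilbert-valued parameters by Luedtke and Chung (2024) and applied to kernel measures of noise heterogeneity by Wornbard et al. (2026). Products of residuals are used as in Zhang et al. (2011) and Shah and Peters (2020).

Sections 2 and 3 describe the model at the population level, and Section 4 defines the estimators. Section 5 states the results, and Section 6 discusses their limits. All proofs are in the Supplementary Material at the end.

## 2. Sufficient graphical model

Fix a pair $(i,j)$, and write $Y=(X^i,X^j)$ and $Z=X^{-(i,j)}$. A function $U$ of $Z$ is a sufficient predictor if $Y\perp\!\!\!\perp Z\mid U$. The conditional laws of $Y$ given $Z$ and given $U$ then agree, so
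$$(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid U.$$

Let $\kappa_Z,\kappa_Y$ be measurable kernels bounded by one, called the first-level kernels. Their reproducing kernel Hilbert spaces are $\mathcal H_Z,\mathcal H_Y$, and their features are $k(z)=\kappa_Z(\cdot,z)$ and $l(y)=\kappa_Y(\cdot,y)$. The covariance operators of these features are $\Sigma_{ZZ},\Sigma_{ZY},\Sigma_{YZ},\Sigma_{YY}$. All kernels are nonrandom and all Hilbert spaces are separable. Tensor products are identified with Hilbert–Schmidt operators.

## 3. Estimation: population-level development

### 3.1 Step 1: The finite-rank structure

We record the size of the population quantities by one constant $\Lambda\ge1$.

**Assumption 1.** There are $d\le\Lambda$, numbers $1\ge\rho_1\ge\cdots\ge\rho_d\ge1/\Lambda$, and $f_r\in\mathcal H_Z$, $g_r\in\mathcal H_Y$ of norm at most $\Lambda$, such that
$$U_r=f_r(Z)-Ef_r(Z),\qquad V_r=g_r(Y)-Eg_r(Y)$$
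satisfy $\operatorname{var}(U)=\operatorname{var}(V)=I_d$ and
$$E\{g(Y)\mid Z\}=Eg(Y)+\sum_{r=1}^d\rho_rU_rE\{V_rg(Y)\},\qquad g\in L_2(P_Y).\tag{1}$$

This is the only distributional assumption needed for the main bound. Some further results use the following.

**Assumption 2.** $f_r=\operatorname{cov}\{w_r(Z),k(Z)\}$ for measurable functions $w_r$ with $|w_r|\le\Lambda$.

Both assumptions follow from condition (b) of Li and Kim.

**Theorem 1.** *Suppose $\mathcal H_Z,\mathcal H_Y$ are dense in their $L_2$ spaces modulo constants, $\Sigma_{ZY}$ has rank $d$, and*
$$\operatorname{ran}\Sigma_{ZY}\subseteq\operatorname{ran}\Sigma_{ZZ},\qquad \operatorname{ran}\Sigma_{YZ}\subseteq\operatorname{ran}\Sigma_{YY}.$$
*Then Assumption 1 holds for some $\Lambda$. The $f_r$ are the GSIR eigenfunctions: they successively maximize $\langle f,\Sigma_{ZY}\Sigma_{YY}^{-1}\Sigma_{YZ}f\rangle$ among uncorrelated functions of unit variance. If $\operatorname{ran}\Sigma_{ZY}\subseteq\operatorname{ran}\Sigma_{ZZ}^2$, Assumption 2 holds as well.*

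### 3.2 Step 2: The conjoined operator

Equation (1) gives $E\{U_rg(Y)\}=\rho_rE\{V_rg(Y)\}$. Thus $U$ is sufficient, and the conditional law of $Y$ is *affine* in $U$. For a Hilbert-valued $F(y,u)$, continuous in $u$ and bounded for bounded $u$, it follows that
$$E\{F(Y,U)\mid Z\}=(\mathcal PF)(U),\qquad (\mathcal PF)(u)=E\{(1+U^\top u)F(Y,u)\}.\tag{2}$$
So the second step needs no nonparametric regression.

Let $\kappa_1,\kappa_2$ be kernels on $\mathbb R^{1+d}$ and $\kappa_U$ a kernel on $\mathbb R^d$. Throughout, these second-level kernels are *transparent* in the sense of Li and Kim: $\kappa(s,s')$ has a uniformly bounded Hessian in $s$, and its gradient in $s$ vanishes at $s=s'$. Put
$$\phi_1(y,u)=\kappa_1(\cdot,(x^i,u)),\qquad \phi_2(y,u)=\kappa_2(\cdot,(x^j,u)),\qquad \chi(u)=\kappa_U(\cdot,u).$$
With $e_\ell=\phi_\ell-\mathcal P\phi_\ell$ and $\Psi=e_1\otimes e_2$, the conjoined conditional covariance operator is
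$$\ddot\Sigma=E[\operatorname{cov}\{\phi_1(Y,U),\phi_2(Y,U)\mid U\}]=E\Psi(Y,U).\tag{3}$$
For Gaussian kernels, (3) is the Gaussian kernel embedding of $P_{X^iX^jU}-P_{X^i|U}P_{X^j|U}P_U$. It therefore vanishes exactly when $(i,j)\notin\mathcal E$.

Under the standing assumptions of Li and Kim, or whenever $\kappa_U$ is Gaussian, their condition (e) takes the following form, and their operator equals (3).

**Assumption 3.** For $\ell=1,2$, $E\{\phi_\ell(Y,U)\mid U\}=c_\ell+B_\ell\chi(U)$, where $c_\ell$ is constant and $\|B_\ell\|\le\Lambda$.

We use this only in Theorem 7(i). The next result shows why removing it matters.

**Proposition 2.** *Suppose Assumption 1 holds, the second-level kernels are Gaussian, and the support of $U$ has an interior point. Then Assumption 3 forces each of $X^i$ and $X^j$ to be independent of $Z$.*

Assumptions 1 and 2 carry no such restriction. Given marginals $P_Y,P_Z$ and any standardized $U_1,V_1$ of the prescribed form, the law $(1+\rho_1U_1V_1)P_YP_Z$ satisfies them for small $\rho_1>0$.

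## 4. Estimation: sample-level implementation

### 4.1 Implementation of step 1

Let $E_n$ average over an i.i.d. sample $X_1,\ldots,X_n$. Let $Q=I-11^\top/n$, and let $G_Z,G_Y$ be the centered Gram matrices. Define
$$S=G_Z(G_Z+n\eta I)^{-1},\qquad T=G_Y(G_Y+n\epsilon I)^{-1}.$$
Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $STS$, with eigenvectors satisfying $v_r^\top v_s/n=1_{\{r=s\}}$. For $r\le d$ set
$$\hat U_r=Sv_r,\qquad \hat W_r=T\hat U_r/\hat\lambda_r,$$
with $\hat W_r=0$ if $\hat\lambda_r=0$. Here $\hat U$ is the predictor of Li and Kim (Section 4.1), centered and scaled to match $U$. The ridge parameters are on the scale of the covariance operators.

Eigenvectors must be aligned before they are compared with $U$. Let $\mathbb G$ be the orthogonal group of $\mathbb R^d$. If $\rho_r^2-\rho_{r+1}^2\ge1/\Lambda$ for all $r<d$, we may instead take the group of sign changes. In all statements, $(\hat U,\hat W)$ stands for $(\Omega\hat U,\Omega\hat W)$, where $\Omega\in\mathbb G$ minimizes $E_n|\Omega\hat U-U|^2$.

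### 4.2 Implementation of step 2

Let the subscripts $1,2,U$ refer to $\phi_1(Y,\hat U),\phi_2(Y,\hat U),\chi(\hat U)$. In terms of sample covariance operators, the estimator of Li and Kim is
$$\hat\Sigma_{\rm LK}=\hat\Sigma_{12}-\hat\Sigma_{1U}(\hat\Sigma_{UU}+\delta I)^{-1}\hat\Sigma_{U2}.$$
Equation (2) suggests an alternative without $\delta$. Put
$$(\hat{\mathcal P}F)(u)=E_n\{(1+\hat U^\top u)F(Y,u)\},\qquad \hat\Psi=(\phi_1-\hat{\mathcal P}\phi_1)\otimes(\phi_2-\hat{\mathcal P}\phi_2).$$
Writing $\partial_r=\partial/\partial u_r$, we define the *affine* and *corrected* estimators by
$$\hat\Sigma_{\rm A}=E_n\hat\Psi(Y,\hat U),\qquad \hat\Sigma_{\rm C}=\hat\Sigma_{\rm A}+\sum_{r=1}^dE_n\{(\hat W_r-\hat U_r)(\hat{\mathcal P}\partial_r\hat\Psi)(\hat U)\}.\tag{4}$$
Their norms are finite sums involving the kernels and their derivatives.

For Gaussian kernels, a rotation of $u$ acts unitarily on the features. All three estimators are equivariant under this action, the correction being a derivative in the direction $\hat W-\hat U$. Their norms therefore do not depend on the alignment $\Omega$.

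### 4.3 Tuning

For $t\ge1$ write $\tau=\sqrt{t/n}$. The finite-sample results assume
$$A\tau\le\eta,\epsilon\le1/A\quad\text{for some }A\ge A_0,\tag{5}$$
where $A_0$ depends only on $\Lambda$. Constants $C$ depend only on $\Lambda$ and the second-level kernels; further dependence is shown by a subscript.

## 5. Asymptotic theory

### 5.1 Overview

Li and Kim bound the effect of $\hat U$ on the second step by its error in $\mathcal H_Z$. We expand in $\hat U-U$ instead. The quadratic term involves only $E_n|\hat U-U|^2$. The linear term averages the noise in $\hat U$ over the sample, which reduces it to order $n^{-1/2}$. What remains is ridge bias. Under Assumption 2 it is of order $\eta+\epsilon$, and without that assumption the correction in (4) reduces it to this order.

### 5.2 Smooth functions of the estimated predictor

**Definition 3.** A Hilbert-valued function $F(x,u)$ is *regular of order one* if, on each ball of $u$, it is bounded and Lipschitz in $u$, uniformly in $x$. It is *regular of order two* if it is also differentiable in $u$ and each $\partial_rF$ is regular of order one.

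By Taylor's theorem, a transparent kernel has a constant diagonal and satisfies $\kappa(s,s)-2\kappa(s,s')+\kappa(s',s')\le C|s-s'|^2$. Its feature is thus regular of order one. The feature is regular of order two if the kernel is translation invariant and its spectral measure has a finite fourth moment. This includes the Gaussian kernel.

**Theorem 4.** *Suppose Assumption 1 and (5) hold, and let $F(y,u)$ be regular of order two. With probability at least $1-e^{-t}$:*

*(i) exactly $d$ eigenvalues of $STS$ exceed $1/A$, and $E_n|\hat U-U|^2\le C(\eta+\epsilon)$;*

*(ii) under Assumption 2, $(E_n|\hat U-U|^2)^{1/2}\le C(\eta+\epsilon+\tau\eta^{-1/2})$ and*
$$\|E_nF(Y,\hat U)-EF(Y,U)\|\le C_F(\eta+\epsilon).$$

Part (i) also gives a rule for selecting $d$.

### 5.3 Convergence rates

The following is our main result.

**Theorem 5.** *Suppose Assumption 1 and (5) hold. With probability at least $1-e^{-t}$:*

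*(i) if $\phi_1,\phi_2$ are regular of order two, then*
$$\|\hat\Sigma_{\rm C}-\ddot\Sigma\|_{\rm HS}\le C(\eta+\epsilon);$$

*(ii) if in addition Assumption 2 holds, the same bound holds for $\hat\Sigma_{\rm A}$;*

*(iii) for arbitrary transparent kernels, under Assumption 2,*
$$\|\hat\Sigma_{\rm A}-\ddot\Sigma\|_{\rm HS}\le C(\eta+\epsilon+\tau\eta^{-1/2}).$$

*For a fixed distribution and any $\eta\asymp\epsilon\asymp n^{-1/2}$, whether or not (5) holds, the errors in (i) and (ii) are $O_P(n^{-1/2})$.*

Taking $\eta=\epsilon=A\tau$ in (i) gives the bound $CA\sqrt{t/n}$. A union bound over pairs then gives graph recovery. Superscripts indicate the pair.

**Corollary 6.** *Suppose Assumption 1 holds for every pair with the same $\Lambda$, and the second-level kernels are $\exp(-\gamma|s-s'|^2)$ with $\gamma\in[1/\Lambda,\Lambda]$. Let $t=t_0+2\log p$ with $t_0\ge1$, and let $\eta=\epsilon=A\tau$ satisfy (5). With probability at least $1-e^{-t_0}$, all dimensions $d_{ij}$ are selected correctly and*
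$$\max_{i>j}\big|\|\hat\Sigma^{ij}_{\rm C}\|_{\rm HS}-\|\ddot\Sigma^{ij}\|_{\rm HS}\big|\le CA\sqrt{\frac{t_0+2\log p}{n}}.$$
*If $\theta$ is at least this bound and every edge has $\|\ddot\Sigma^{ij}\|_{\rm HS}>2\theta$, then on the same event $\{(i,j):\|\hat\Sigma^{ij}_{\rm C}\|_{\rm HS}>\theta\}=\mathcal E$.*

We next turn to the original estimator.

**Theorem 7.** *Suppose Assumptions 1 and 2 hold.*

*(i) Under Assumption 3, let $\tau\le A_0^{-3}$, $\eta=\epsilon=\tau^{2/3}$ and $\delta=\tau^{4/3}$. With probability at least $1-e^{-t}$,*
$$\|\hat\Sigma_{\rm LK}-\ddot\Sigma\|_{\rm HS}\le C(t/n)^{1/3}.$$

*(ii) Let the second-level kernels be Gaussian, let $\eta=\epsilon=\delta$ satisfy (5), and let $\zeta>0$. With probability at least $1-e^{-t}$, the error is at most $C_\zeta\eta^{1-\zeta}$.*

*(iii) Let the second-level kernels be Gaussian and the distribution fixed. Suppose the eigenvalues of $\Sigma_{ZZ}$ satisfy $\sigma_q=O(q^{-\alpha})$ for some $\alpha>1$. If $\eta\asymp\epsilon\asymp n^{-1/2}$ and $\delta=n^{-c}$ with $1/2<c\le1-1/(2\alpha)$, then*
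$$\|\hat\Sigma_{\rm LK}-\ddot\Sigma\|_{\rm HS}=O_P(n^{-1/2}).$$
*The eigenvalue condition holds whenever $\kappa_Z$ is Gaussian and $|Z|$ has a finite moment of some positive order.*

### 5.4 Limit distribution and optimality

**Theorem 8.** *Fix a distribution satisfying Assumptions 1 and 2 with $(i,j)\notin\mathcal E$. Let the second-level kernels be Gaussian and $\eta\asymp\epsilon\asymp n^{-1/2}$. Then*
$$\hat\Sigma_{\rm A}=E_n\Psi(Y,U)+o_P(n^{-1/2}).$$
*Consequently $n\|\hat\Sigma_{\rm A}\|_{\rm HS}^2$ converges in distribution to $\sum_q\omega_qN_q^2$, where the $N_q$ are independent standard normal variables and the $\omega_q$ are the eigenvalues of the covariance operator of $\Psi(Y,U)$. The same holds for $\hat\Sigma_{\rm LK}$ under the conditions of Theorem 7(iii).*

**Theorem 9.** *There are absolute constants $c,\Lambda$ with the following property. For each $p$ divisible by four and $n\ge\log p$, there are Gaussian kernels and a finite family of distributions such that:*

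*(i) Assumptions 1 and 2 hold for every pair, and every edge has $\|\ddot\Sigma^{ij}\|_{\rm HS}\ge2c\sqrt{\log p/n}$;*

*(ii) every graph estimator is wrong with probability at least $3/8$ under some member of the family;*

*(iii) every estimator of the norms $\|\ddot\Sigma^{ij}\|_{\rm HS}$ has maximal error at least $c\sqrt{\log p/n}$ with probability at least $3/8$ under some member.*

In this construction each $\kappa_Z$ acts on at most six coordinates of $Z$. For $p=4$ it acts on all of $Z$. Thus the orders in Theorem 5(i)–(ii) and Corollary 6 cannot be improved.

## 6. Discussion

The finite-rank condition makes the conditional law of a pair affine in its sufficient predictor. For smooth kernels, this permits estimation of the edge strengths at the parametric rate, although the predictor is nonparametric. Theorem 4 applies equally to other smooth statistics computed after GSIR.

Three limitations remain. First, our constants depend on $p$ only through $\Lambda$, but boundedness of $\Lambda$ as $p$ grows is a real restriction on how well the first-level kernels suit the distribution. Second, we have not shown that $n^{-1/3}$ is optimal for kernels that are merely transparent. Third, the results concern deterministic bandwidths and ridge parameters; we have not studied cross-validation or numerical performance.

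## Supplementary Material

### S1. Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Let $\mathcal T$ be conditional expectation from the mean-zero subspace of $L_2(P_Y)$ to that of $L_2(P_Z)$. Let $J_Z,J_Y$ send members of $\mathcal H_Z,\mathcal H_Y$ to their centered versions. Then $\Sigma_{ZZ}=J_Z^*J_Z$ and $\Sigma_{ZY}=J_Z^*\mathcal TJ_Y$.

By density, $J_Y$ has dense range and $J_Z^*$ is injective. Hence $\mathcal T$ has rank $d$ and the same range as $\mathcal TJ_Y$. Its singular value decomposition $\sum_r\rho_rU_r\otimes V_r$ is (1). Since $J_Z^*U_r\in\operatorname{ran}\Sigma_{ZY}$, we have $J_Z^*U_r=J_Z^*J_Zf_r$ for some $f_r$, so $U_r=J_Zf_r$. Symmetrically, $V_r=J_Yg_r$.

The GSIR objective now equals $\sum_r\rho_r^2\operatorname{cov}\{f(Z),U_r\}^2$, whose successive maximizers are the $f_r$. Under the squared range condition we may take $f_r=\Sigma_{ZZ}w_r$ with $w_r\in\mathcal H_Z$, and such a $w_r$ is bounded. ∎

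For Gaussian kernels, $\phi_\ell(y,u)=\phi_\ell^0(y)\otimes\chi_\ell(u)$, where $\phi_1^0,\phi_2^0$ are Gaussian features of $x^i,x^j$, and $\chi_\ell$ is a Gaussian feature of $u$. With the convention $u_0=U_0=\hat U_0=1$,
$$(\mathcal P\phi_\ell)(u)=\sum_{r=0}^du_r\mu_{\ell r}\otimes\chi_\ell(u),\qquad \mu_{\ell r}=E\{U_r\phi_\ell^0(Y)\}.\tag{6}$$

*Proof of Proposition 2.* Both (6) and $c_\ell+B_\ell\chi(u)$ are analytic in $u$. They agree on the support of $U$, hence on $\mathbb R^d$. The latter is bounded and $\|\chi_\ell(u)\|=1$, so $\mu_{\ell r}=0$ for $r\ge1$. By (1), $E\{\phi_\ell^0(Y)\mid Z\}$ is constant. The conclusion follows because Gaussian kernels are characteristic. ∎

### S2. Notation and concentration

Write $b=\eta+\epsilon$. The symbols $\lesssim$ and $O(\cdot)$ hide constants as in Section 4.3. Each proof uses a bounded number of concentration bounds. Replacing $t$ in them by a constant multiple, we work on one event of probability at least $1-e^{-t}$ on which all of them hold.

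We use two published inequalities.

**(P)** (Pinelis, 1994, Theorem 3.5.) If $D_a$ are independent, centered and Hilbert-valued, with $\|D_a\|\le c_a$, then
$$P\Big(\Big\|\sum_aD_a\Big\|\ge x\Big)\le2\exp\Big\{-x^2\Big/\Big(2\sum_ac_a^2\Big)\Big\}.$$

**(T)** (Talagrand; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Suppose a continuous real process $\Upsilon$ on a bounded set $\mathcal V\subset\mathbb R^m$ satisfies
$$P\{|\Upsilon(v)-\Upsilon(v')|\ge x\}\le2\exp\{-x^2/(2|v-v'|^2)\}.$$
Then, with probability at least $1-2e^{-t}$, its oscillation is at most an absolute constant times $w(\mathcal V)+\sqrt t\operatorname{diam}\mathcal V$, where $w$ is Gaussian width.

Let $\mathcal B_R$ consist of the maps $z\mapsto(c_r+h_r(z))_{r\le d}$ with $|c_r|\le R$ and $\|h_r\|_{\mathcal H_Z}\le R$.

**Lemma S1.** *Let $G$ be regular of order one, with $E\{G(X,u)\mid Z\}=0$ for every $u$. With probability at least $1-e^{-t}$,*
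$$\sup_{v\in\mathcal B_R}\|E_nG(X,v(Z))\|\le C'\tau,$$
*where $C'$ depends only on $d$, $R$ and the regularity bounds of $G$.*

*Proof.* Condition on $Z_1,\ldots,Z_n$. By continuity, the conditional means vanish for all $u$ simultaneously. The set $\mathcal V=\{(v(Z_a))_{a\le n}:v\in\mathcal B_R\}\subset\mathbb R^{nd}$ contains zero and has diameter at most $4R\sqrt{dn}$. By the reproducing property, its Gaussian width is at most $2dR\sqrt n$.

Put $\Upsilon(u_1,\ldots,u_n)=\|\sum_aG(X_a,u_a)\|$. By the reverse triangle inequality, the Lipschitz bound and (P), a constant multiple of $\Upsilon$ satisfies the hypothesis of (T). Apply (T) to its oscillation and (P) to $\Upsilon(0)$. ∎

Give $\mathbb R^n$ the inner product $n^{-1}\sum_ax_ax'_a$. Identify a Hilbert-valued array $D=(D_a)_{a\le n}$ with the operator $g\mapsto(\langle D_a,g\rangle)_{a\le n}$. Then $D^*D'=E_n(D\otimes D')$, and the Hilbert–Schmidt norm of $D$ is $\|D\|_n=(E_n\|D\|^2)^{1/2}$.

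Let $\xi=l(Y)-E\{l(Y)\mid Z\}$. Let $K,L,\mathbf U,\Xi$ be the empirically centered arrays of $k(Z),l(Y),U,\xi$. Then
$$S=K(K^*K+\eta)^{-1}K^*,\qquad T=L(L^*L+\epsilon)^{-1}L^*,\qquad \mathbf U=K\mathbf f,$$
where $\mathbf f$ has columns $f_r$. By (1),
$$L=\mathbf U\Theta+\Xi,\qquad(\Theta g)_s=\rho_s\langle\Sigma_{YY}g_s,g\rangle.\tag{7}$$
By (P), each of
$$E_nU,\quad E_n\xi,\quad \mathbf U^*\mathbf U-I,\quad L^*L-\Sigma_{YY},\quad K^*\Xi$$
has norm $O(\tau)$, in the Hilbert–Schmidt sense for operators. Under Assumption 2, so does $K^*w_r-f_r$, where $w_r$ denotes the array $(w_r(Z_a))$. In particular,
$$\nu:=\|S\Xi\|_n\le\eta^{-1/2}\|K^*\Xi\|_{\rm HS}\lesssim\tau\eta^{-1/2}.\tag{8}$$

The error bounds below use (5) only through
$$\tau\le\Lambda\min(\eta,\epsilon),\qquad b\le c_0,\qquad\nu^2\le c_0\epsilon,\tag{9}$$
where $c_0=c_0(\Lambda)$ is sufficiently small. By (8), condition (5) implies (9) when $A_0$ is large.

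### S3. The first step

If $d=0$, all three estimators are sample covariance operators, and only (P) and the bound on $\hat\lambda_{d+1}$ below are needed. We therefore take $d\ge1$.

**Lemma S2.** *Under Assumption 1 and (9), $\hat\lambda_d\ge\rho_d^2/2$ and $\hat\lambda_{d+1}\le\nu^2/\epsilon$. The aligned arrays satisfy*
$$\hat{\mathbf W}=\mathbf UM+\Xi H,\qquad\hat{\mathbf U}=S^2\hat{\mathbf W},\qquad\|H\|\lesssim1,\qquad\|M-I\|\lesssim b.\tag{10}$$
*Moreover, $\mathbf U^*\hat{\mathbf U}=I+O(b)$, and $\hat U=v(Z)$ on the sample for some $v\in\mathcal B_R$ with $R\lesssim1$.*

*Proof.* We have $0\le\mathbf U^*(I-S)\mathbf U\le\eta\,\mathbf f^*\mathbf f$ and $(I-S^2)^2\le I-S^2\le2(I-S)$. Also $S^q\mathbf U=K\mathbf f_q$ with $\|\mathbf f_q\|\le\|\mathbf f\|$. Hence, for $q=1,2$,
$$\mathbf U^*S^q\mathbf U=I+O(b),\qquad\|\Xi^*S^q\mathbf U\|\lesssim\tau,\qquad\|(I-S^2)\mathbf U\|_n^2\lesssim\eta.\tag{11}$$

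*Eigenvalues.* For all $x$ and $g$,
$$\langle x,Tx\rangle\ge2\langle x,Lg\rangle-\|Lg\|_n^2-\epsilon\|g\|^2.$$
For a unit vector $c\in\mathbb R^d$, take $x=S\mathbf Uc$ and $g=\sum_rc_r\rho_rg_r$. By (7) and (11), the right side is $\sum_rc_r^2\rho_r^2+O(b)$. Since $\|\mathbf Uc\|_n^2=1+O(\tau)$, the Courant–Fischer theorem gives $\hat\lambda_d\ge\rho_d^2/2$.

By (7), $SL(L^*L+\epsilon)^{-1/2}$ is within $\nu/\sqrt\epsilon$ of an operator of rank at most $d$. Its product with its adjoint is $STS$, so $\hat\lambda_{d+1}\le\nu^2/\epsilon$.

*Bounded coefficients.* Before alignment, put $h_r=\hat\lambda_r^{-1}(L^*L+\epsilon)^{-1}L^*Sv_r$ and $m_r=\Theta h_r$. Then $\hat W_r=Lh_r$ and
$$v_r=SLh_r=S\mathbf Um_r+S\Xi h_r.\tag{12}$$
By (11), $|m_r|\lesssim1+\nu\|h_r\|$. Substituting (7) and (12) into the definition of $h_r$ gives
$$\hat\lambda_r(L^*L+\epsilon)h_r=\Theta^*\mathbf U^*Sv_r+\Xi^*S^2\mathbf Um_r+\Xi^*S^2\Xi h_r.$$
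The columns of $\Theta^*$ are $\rho_sL^*Lg_s+O(\tau)$, so $\|(L^*L+\epsilon)^{-1}\Theta^*\|\lesssim1+\tau/\epsilon\lesssim1$. Therefore
$$\|h_r\|\lesssim1+(\tau/\epsilon)|m_r|+(\nu^2/\epsilon)\|h_r\|\lesssim1+(\nu+\nu^2/\epsilon)\|h_r\|.$$
By (9), the last term can be absorbed on the left. Thus $H=(h_1,\ldots,h_d)$ and $M=(m_1,\ldots,m_d)$ are bounded, and the two identities in (10) hold.

*Alignment.* Orthonormality of the $v_r$, together with (11) and (12), gives $M^\top M=I+O(b)$. So $M$ is within $O(b)$ of an orthogonal matrix. Equation (11) also gives
$$\mathbf U^*\hat{\mathbf U}=M+O(b),\qquad \Xi^*\hat{\mathbf U}=O(\tau+\nu^2)=O(b).$$

Suppose the gap condition holds. Take the inner product of $\hat\lambda_r(L^*L+\epsilon)h_r=L^*\hat U_r$ with $\rho_sg_s$. By (7), the left side becomes $\hat\lambda_rM_{sr}+O(b)$ and the right side becomes $\rho_s^2M_{sr}+O(b)$. Hence
$$(\hat\lambda_r-\rho_s^2)M_{sr}=O(b).$$
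Column $r$ of $M$ has an entry of size at least $1/(2\sqrt d)$, say in row $s(r)$. Thus $\hat\lambda_r=\rho_{s(r)}^2+O(b)$, and the gaps make the other entries of that column $O(b)$. Near-orthogonality makes $s(\cdot)$ a permutation, and the ordering of the eigenvalues makes it the identity. So $M$ is within $O(b)$ of a sign matrix.

In either case $\mathbf U^*\hat{\mathbf U}$ is within $O(b)$ of $\mathbb G$. The aligning matrix $\Omega$ is a nearest member of $\mathbb G$ to $\mathbf U^*\hat{\mathbf U}$ in Frobenius norm. Replacing $H,M$ by $H\Omega^\top,M\Omega^\top$ proves (10) and $\mathbf U^*\hat{\mathbf U}=I+O(b)$.

Finally,
$$\hat{\mathbf U}=K\{\mathbf f_2M+K^*K(K^*K+\eta)^{-2}K^*\Xi H\},$$
and the expression in braces has norm $O(1+\tau/\eta)=O(1)$. ∎

*Proof of Theorem 4.* By Lemma S2 and (8), $\hat\lambda_{d+1}\le C/A^2$ and $\hat\lambda_d\ge1/(2\Lambda^2)$. These lie on opposite sides of $1/A$ for large $A_0$.

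Let $\Delta$ be the array of $\hat U-U$, and let $\Delta_0$ be $S^2\mathbf U$ minus the uncentered array of $U$. By (10),
$$\Delta=S^2\Xi H+S^2\mathbf U(M-I)+\Delta_0.\tag{13}$$
Equation (11) gives $\|\Delta_0\|_n^2\lesssim\eta$, so $\|\Delta\|_n^2\lesssim b$. This proves (i).

Under Assumption 2,
$$(I-S)Kf_r=\eta Sw_r+\eta K(K^*K+\eta)^{-1}(f_r-K^*w_r),$$
which has norm $O(\eta+\sqrt\eta\,\tau)=O(\eta)$. Hence $\|\Delta_0\|_n\lesssim\eta$ and
$$\|\Delta-S^2\Xi H\|_n\lesssim b,\qquad\|\Delta\|_n\lesssim b+\nu.\tag{14}$$
With (8), this is the first bound in (ii).

For the second, expand $F(Y,\hat U)$ about $U$. The averaged Taylor remainder is $O(\|\Delta\|_n^2)=O(b)$. Apply (P) to $F(Y,U)$, and apply Lemma S1 to
$$G(X,u)=\sum_r(u_r-U_r)\{\partial_rF(Y,U)-(\mathcal P\partial_rF)(U)\}.$$
Under Assumption 1 alone, this gives
$$E_nF(Y,\hat U)=EF(Y,U)+\sum_rE_n\{\Delta_r(\mathcal P\partial_rF)(U)\}+O(b).\tag{15}$$

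Let $D$ be the array of $(\mathcal P\partial_rF)(U)$. Under Assumption 2, (14) gives
$$D^*\Delta=E_n\{(S^2D)\otimes\xi\}H+O(b).$$
The array $S^2D$ is determined by $Z_1,\ldots,Z_n$, and $\|S^2D\|_n\le\|D\|_n\lesssim1$. Applying (P) conditionally shows that $E_n\{(S^2D)\otimes\xi\}=O(\tau)$. Since $H$ is bounded, the sum in (15) is $O(b)$. ∎

For a fixed distribution, put
$$s_n=n^{-1}\min_{m\ge1}\Big(m+\eta^{-1}\sum_{q>m}\sigma_q\Big).$$
If $\eta\asymp n^{-1/2}$, summability of the $\sigma_q$ gives $1/n\le s_n=o(n^{-1/2})$.

**Lemma S3.** *Fix a distribution satisfying Assumption 1, and let $\eta\asymp\epsilon\asymp n^{-1/2}$. Every $O(b)$ bound derived from (9) holds as an $O_P(n^{-1/2})$ bound. Under Assumption 2, $\|\Delta\|_n^2=O_P(s_n)$, and*
$$E_nG(X,\hat U)-E_nG(X,U)=O_P(s_n)$$
*for each $G$ that is regular of order two with $E\{\partial_rG(X,U)\mid Z\}=0$ for all $r$.*

*Proof.* For any orthogonal projection $\Pi$ of rank at most $m$, the Eckart–Young theorem gives
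$$\operatorname{tr}S\le m+\eta^{-1}\|K(I-\Pi)\|_{\rm HS}^2.\tag{16}$$
Projecting on the leading eigenfunctions of $\Sigma_{ZZ}$ yields $E\operatorname{tr}S\le ns_n$.

Let $D$ be the array of a bounded function of $X$ with conditional mean zero given $Z$. Conditional independence of the observations gives
$$E(\|S^{1/2}D\|_n^2\mid Z_1,\ldots,Z_n)\lesssim\operatorname{tr}(S)/n.\tag{17}$$
Hence $\|SD\|_n^2=O_P(s_n)$, and in particular $\nu^2=O_P(s_n)=o_P(\epsilon)$. For any fixed $t$, enlarge $\Lambda$ so that the first condition in (9) holds. The other two then hold with probability tending to one. As $t$ is arbitrary, the first claim follows. The second follows from (14).

Now multiply (13) on the left by $D^*$. The first term is at most $\|SD\|_n\,\nu\|H\|=O_P(s_n)$. The arrays $S^2\mathbf U$ and $\Delta_0$ depend only on the $Z_a$, so conditional second moments give
$$D^*S^2\mathbf U=O_P(n^{-1/2}),\qquad D^*\Delta_0=O_P(n^{-1}).$$
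Thus $D^*\Delta=O_P(s_n)$. Take $D=\partial_rG(X,U)$ and apply Taylor's theorem. ∎

### S4. Proof of Theorem 5

All suprema below are over a fixed ball containing the values of $U$ and $\hat U$. We first show that, for $F$ regular of order one and $0\le r\le d$,
$$\sup_u\|E_n\{\hat U_rF(Y,u)\}-E\{U_rF(Y,u)\}\|\lesssim b.\tag{18}$$
By (1),
$$F(Y,u)=\sum_{s=0}^dU_sE\{U_sF(Y,u)\}+F^0(X,u),\qquad E\{F^0(X,u)\mid Z\}=0.$$
Lemma S2 gives $E_n(\hat U_rU_s)=1_{\{r=s\}}+O(b)$. It also shows that $\hat U_r$ is a linear functional of $(1,k(Z))$ with bounded norm. Lemma S1, applied to $(1,k(Z))\otimes F^0$ and the constant maps, therefore gives $\sup_u\|E_n\{\hat U_rF^0(X,u)\}\|\lesssim\tau$. This proves (18).

Applying (18) to $\phi_\ell$ gives $\sup_{y,u}\|\hat\Psi-\Psi\|\lesssim b$, and so
$$\hat\Sigma_{\rm A}=E_n\Psi(Y,\hat U)+O(b).\tag{19}$$
The function $\Psi$ inherits the order of regularity of $\phi_1,\phi_2$. Part (ii) follows from Theorem 4(ii). Part (iii) follows from the Lipschitz property of $\Psi$, (P), (8) and (14).

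For part (i), note that
$$\partial_r\mathcal P\phi_\ell(u)=E\{U_r\phi_\ell(Y,u)\}+(\mathcal P\partial_r\phi_\ell)(u),$$
and likewise for $\hat{\mathcal P}$. Hence (18) gives $\sup_{y,u}\|\partial_r\hat\Psi-\partial_r\Psi\|\lesssim b$. Put $a_r=\mathcal P\partial_r\Psi$, which is regular of order one. Applying (18) also to $\partial_r\Psi$ gives
$$\sup_u\|\hat{\mathcal P}\partial_r\hat\Psi-a_r\|\lesssim b.$$

By (10), uniformly over the sample, $\hat W_r-\hat U_r$ is bounded and equals $-\Delta_r+\langle\xi,h_r\rangle+O(b)$. The correction in (4) is therefore
$$-\sum_rE_n\{\Delta_ra_r(\hat U)\}+\sum_rE_n\{a_r(\hat U)\otimes\xi\}h_r+O(b).$$
The second sum is $O(\tau)$, by Lemma S1 applied to $a_r(u)\otimes\xi$. In the first sum, replacing $a_r(\hat U)$ by $a_r(U)$ costs $O(\|\Delta\|_n^2)=O(b)$. The correction thus cancels the sum in (15), with $F=\Psi$, up to $O(b)$. Together with (19), this proves (i) without Assumption 2.

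The final assertion follows from Lemma S3. ∎

### S5. Proof of Theorem 7

**Lemma S4.** *Let the second-level kernels be Gaussian, $\zeta>0$ and $0<\delta\le1/2$. There are operators $B_\ell$ such that, on a given ball,*
$$\|B_\ell\|_{\rm HS}\le C_\zeta\delta^{-\zeta},\qquad\sup_u\|(\mathcal P\phi_\ell)(u)-B_\ell\chi(u)\|\le C_\zeta\delta.$$
*There is also a projection $\Pi$ of rank $O(\log^d(1/\delta))$ with $\sup_u\|(I-\Pi)\chi(u)\|^2\lesssim\delta$ on that ball.*

*Proof.* Let $\gamma$ be the parameter of $\kappa_U$. The functions
$$\psi_\beta(u)=\{(2\gamma)^{|\beta|}/\beta!\}^{1/2}u^\beta e^{-\gamma u^\top u},\qquad\beta\in\mathbb N_0^d,$$
form an orthonormal basis of its space (Steinwart, Hush and Scovel, 2006).

By (6) and the corresponding expansion of $\chi_\ell$, the function $e^{\gamma u^\top u}(\mathcal P\phi_\ell)(u)$ extends to an entire function on $\mathbb C^d$ with norm at most $Ce^{C|u|^2}$. Let $a_\beta$ be its Taylor coefficients. For $q=|\beta|\ge1$, Cauchy's estimate on the polydisc of radius $\sqrt q$ gives $\|a_\beta\|\le C^qq^{-q/2}$. Set
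$$B_\ell=\sum_{|\beta|\le J}\{\beta!/(2\gamma)^{|\beta|}\}^{1/2}a_\beta\otimes\psi_\beta.$$
Since $\beta!\le q^q$, we have $\|B_\ell\|_{\rm HS}\le C^{J+1}$. The approximation error on the ball is at most $\sum_{q>J}C^qq^{-q/2}$, which decreases faster than any exponential in $J$. Take $J=\lceil\zeta'\log(1/\delta)\rceil$ with $\zeta'>0$ small enough.

For the last claim, project on the $\psi_\beta$ with $|\beta|\le\lceil\log(1/\delta)\rceil$, and use $\sum_{|\beta|=q}\psi_\beta(u)^2\le(2\gamma|u|^2)^q/q!$. ∎

*A common bound.* In part (i), put $e'_\ell=\phi_\ell-c_\ell-B_\ell\chi$, using Assumption 3. In parts (ii) and (iii), put $e'_\ell=e_\ell$ and $c_\ell=0$, and take $B_\ell$ from Lemma S4. In all cases $e'_\ell$ is regular of order one, $e'_\ell(Y,U)=e_\ell(Y,U)$ almost surely, and
$$\phi_\ell=c_\ell+B_\ell\chi+e'_\ell+O(\delta).$$

Let $\Phi_\ell,\mathbf e_\ell,\mathbf e_\ell^0$ be the arrays of $\phi_\ell(Y,\hat U),e'_\ell(Y,\hat U),e_\ell(Y,U)$. Let $N$ be the centered array of $\chi(\hat U)$, and define
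$$\Gamma=N^*N,\qquad S_U=N(\Gamma+\delta)^{-1}N^*,\qquad\pi=\max_\ell\|(\Gamma+\delta)^{-1/2}N^*\mathbf e_\ell\|_{\rm HS}.$$
Then $\hat\Sigma_{\rm LK}=\Phi_1^*(Q-S_U)\Phi_2$ and $N^*(Q-S_U)=\delta(\Gamma+\delta)^{-1}N^*$. Expanding the product gives
$$\|\hat\Sigma_{\rm LK}-\mathbf e_1^*Q\mathbf e_2\|_{\rm HS}\lesssim\pi^2+\sqrt\delta\,\pi\max_\ell\|B_\ell\|+\delta\|B_1\Gamma(\Gamma+\delta)^{-1}B_2^*\|_{\rm HS}+\delta.\tag{20}$$
Apply Lemma S1 to $\chi(u)\otimes e_\ell(Y,U)$, and (P) to $e_\ell(Y,U)$. This gives $\|N^*\mathbf e_\ell^0\|_{\rm HS}\lesssim\tau$. Since $\|(\Gamma+\delta)^{-1/2}N^*\|\le1$,
$$\pi\lesssim\|\Delta\|_n+\tau/\sqrt\delta.\tag{21}$$

*Part (i).* By (8), (14) and (21), $\|\Delta\|_n\lesssim\tau^{2/3}$ and $\pi\lesssim\tau^{1/3}$. Also $\|\Gamma(\Gamma+\delta)^{-1}\|_{\rm HS}^2\le\operatorname{tr}(\Gamma)/\delta$, so the third term of (20) is $O(\sqrt\delta)$. Hence (20) is $O(\tau^{2/3})$. Finally, $\mathbf e_1^*Q\mathbf e_2=\ddot\Sigma+O(\tau+\|\Delta\|_n)$, by (P) and the Lipschitz property.

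*Part (ii).* Theorem 4(ii) gives $E_ne_\ell(Y,\hat U)=O(b)$. Equation (20) and Lemma S4 then yield
$$\|\hat\Sigma_{\rm LK}-E_n\Psi(Y,\hat U)\|_{\rm HS}\le C_\zeta(\pi^2+\delta^{1-2\zeta}+b^2).\tag{22}$$
By (21), $\pi^2\lesssim\eta$. Apply Theorem 4(ii) to $\Psi$, and replace $\zeta$ by $\zeta/2$.

*Part (iii).* Here $s_n=O(n^{-1+1/(2\alpha)})=O(\delta)$. Define $N_0,\Gamma_0,S_{U,0}$ as above with $U$ in place of $\hat U$. Lemma S3 gives
$$\|N-N_0\|_n^2=O_P(s_n),\qquad\|(N-N_0)^*\mathbf e_\ell^0\|_{\rm HS}=O_P(s_n).$$
For the second bound, apply that lemma to $\chi(u)\otimes e_\ell(Y,U)$; the centering term is $O_P(\sqrt{s_n/n})=O_P(s_n)$.

Since $\Gamma_0\le2\Gamma+2\|N-N_0\|_n^2I$, we have $\Gamma_0+\delta\le O_P(1)(\Gamma+\delta)$. Consequently,
$$\pi^2\le O_P(s_n+s_n^2/\delta)+O_P(1)\max_\ell\|S_{U,0}^{1/2}\mathbf e_\ell^0\|_n^2.$$
The matrix $S_{U,0}$ depends only on the $Z_a$. The arguments for (16) and (17), with the projection from Lemma S4, bound the last term by $O_P(n^{-1}\log^dn)$. Thus $\pi^2=o_P(n^{-1/2})$. Choosing $\zeta$ in (22) with $c(1-2\zeta)>1/2$ gives
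$$\hat\Sigma_{\rm LK}=E_n\Psi(Y,\hat U)+o_P(n^{-1/2}).\tag{23}$$
Theorem 4(ii) and Lemma S3 now give the rate.

For the last assertion, cover $\{|z|\le r\}$ by $m=O(r^{2p})$ balls of radius $1/r$. Projecting on the Gaussian features at their centers gives
$$\sum_{q>m}\sigma_q=O\{r^{-2}+P(|Z|>r)\}.$$
A moment of positive order makes these tail sums decay polynomially in $m$. Since $\sigma_{2m}\le m^{-1}\sum_{q>m}\sigma_q$, the eigenvalue condition follows. ∎

### S6. Proof of Theorem 8

By (6), (18) and Lemma S3,
$$(\hat{\mathcal P}\phi_\ell-\mathcal P\phi_\ell)(u)=\sum_{r=0}^du_r(\hat\mu_{\ell r}-\mu_{\ell r})\otimes\chi_\ell(u),$$
where $\hat\mu_{\ell r}=E_n\{\hat U_r\phi_\ell^0(Y)\}=\mu_{\ell r}+O_P(n^{-1/2})$.

Theorem 4(ii) and Lemma S3 give $E_n\{\hat U_r\chi_1(\hat U)\otimes e_2(Y,\hat U)\}=O_P(n^{-1/2})$, because the population mean is zero. The same holds with the indices $1,2$ exchanged. Expanding $\hat\Psi$ therefore gives
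$$\hat\Sigma_{\rm A}=E_n\Psi(Y,\hat U)+O_P(n^{-1}).$$

At a non-edge, $X^i$ and $X^j$ are independent given $Z$. Each term of $\partial_r\Psi=\partial_re_1\otimes e_2+e_1\otimes\partial_re_2$, evaluated at $(Y,U)$, is then a product of conditionally independent factors, one of which has conditional mean zero. Lemma S3 yields
$$E_n\Psi(Y,\hat U)=E_n\Psi(Y,U)+o_P(n^{-1/2}).$$
The variable $\Psi(Y,U)$ is bounded and centered. The Hilbert space central limit theorem and the continuous mapping theorem give the limit. For $\hat\Sigma_{\rm LK}$, use (23). ∎

### S7. Proof of Theorem 9

We hide one weak edge among many possible locations, a standard device in graph selection (see Santhanam and Wainwright, 2012). The background graph is chosen so that this edge creates no small canonical correlation.

On $\{-1,1\}^4$ let
$$\mathsf Q_\beta(x)\propto\exp(x_1x_2+x_2x_3+x_3x_4+x_4x_1+\beta x_1x_3).$$
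Divide the coordinates into $m=p/4$ independent blocks. Under $P_0$ every block has law $\mathsf Q_0$. Under $P_k$, for $1\le k\le m$, block $k$ has law $\mathsf Q_\beta$ and the others have law $\mathsf Q_0$. All kernels are Gaussian with parameter one, and $\kappa_Z$ acts on the coordinates of $Z$ in the blocks containing $i$ and $j$.

*The assumptions.* For each split of a block into two parts, consider its matrix of joint probabilities.

- If one part is a single coordinate, the matrix has full rank two at $\beta=0$.
- For $\{1,2\}\mid\{3,4\}$ and $\{1,4\}\mid\{2,3\}$, it has full rank at $\beta=0$. Up to scaling and reordering of rows and columns, it is the Kronecker square of $(e^{xx'})_{x,x'=\pm1}$.
- For $\{1,3\}\mid\{2,4\}$, changing $\beta$ only rescales rows.

All ranks are thus constant on some interval $[0,\beta_0]$ with $0<\beta_0\le1$. By continuity, the nonzero canonical correlations are bounded below there. For a pair in different blocks, the conditional expectation operator is a tensor product of two single-coordinate operators, so the same is true. Always $d\le3$.

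The canonical variates depend only on the at most six coordinates used by $\kappa_Z$. On these finite spaces, the probabilities and the eigenvalues of the Gaussian Gram matrices are bounded below. So the map sending a centered $w$ to the centered version of $\operatorname{cov}\{w(Z),k(Z)\}$ has a uniformly bounded inverse. Likewise, standardized functions of $Y$ have bounded norm in $\mathcal H_Y$. Assumptions 1 and 2 therefore hold with an absolute $\Lambda$.

*Edge strengths.* For an edge with interaction $J\in\{\beta,1\}$, let $p_{\pm\pm}$ be the conditional probabilities of $Y$ given $Z$. Then
$$\operatorname{cov}(X^i,X^j\mid Z)=4p_{+-}p_{-+}(e^{4J}-1)\ge c_1J.$$
Up to the order of its factors, $\ddot\Sigma$ is the tensor product of a fixed nonzero tensor and
$$E\{\operatorname{cov}(X^i,X^j\mid Z)\,\chi_1(U)\otimes\chi_2(U)\}.$$
With $U'$ an independent copy of $U$, Jensen's inequality bounds the squared norm of this expectation below by
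$$c_1^2J^2Ee^{-2|U-U'|^2}\ge c_1^2J^2e^{-4d}.$$
So every edge has $\|\ddot\Sigma\|_{\rm HS}\ge c_2\beta$, and every non-edge has $\ddot\Sigma=0$.

*Testing.* The chi-square divergence satisfies $\chi^2(\mathsf Q_\beta,\mathsf Q_0)\le C_1\beta^2$. Take $\beta^2=c_3\log p/n$, with $c_3\le\beta_0^2$ and $C_1c_3\le1/16$, and let $\bar P=m^{-1}\sum_{k=1}^mP_k^n$. The likelihood ratios of the $P_k^n$ are independent under $P_0^n$, so
$$\chi^2(\bar P,P_0^n)=\frac{\{1+\chi^2(\mathsf Q_\beta,\mathsf Q_0)\}^n-1}{m}\le\frac{4(p^{1/16}-1)}p\le\frac14.$$
The total variation distance is at most $1/4$. The two error probabilities of any test between $P_0^n$ and $\bar P$ therefore sum to at least $3/4$.

A graph estimator gives such a test, which proves (ii). An estimator of the norms with maximal error below $c_2\beta/2$ recovers the graph by thresholding, which proves (iii). Taking $c=c_2\sqrt{c_3}/2$ also gives (i). ∎
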